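# Partial-Order Planning with Concurrent Interacting Actions in Time Governed by Link Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier and Brafman proved that their planner POMP is sound and complete for agents whose concurrent actions interact. That theorem places no bound on the search. We give a deterministic partial-order planner for ground problems in the same language, conditional effects included, that is sound, complete and always halts, and we bound its running time by the structure of a solution. Suppose a problem of length $N$ has a plan of makespan $T$ and size $\ell$, where size is the total description length of the plan's actions and the goal. If the causal and concurrency links of that plan form a graph of treewidth $w$, the planner finds a plan in time $(cT)^{\ell}N^{w+1}(\log N)^{c}$, for an absolute constant $c$. Threats and nonconcurrency constraints contribute nothing to $w$. Under the Satisfiability Hypothesis, time $2^{\ell^{1-\varepsilon}}N^{O(1)}$ is impossible even for $w=1$, and time $2^{\ell^{O(1)}}N^{w^{1-\varepsilon}}$ is impossible in general.

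## 1. Introduction

When several agents act at once, one action may enable another, forbid it, or change its outcome. Boutilier and Brafman (2001) described such interactions by attaching concurrency conditions to STRIPS operators, and proved that a partial-order planner, POMP, is sound and complete for the resulting language. Their representation avoids listing all joint actions. Their theorem does not say whether the search avoids the same blow-up, or whether it ends when there is no plan.

Later work has concentrated on translations to classical planning (Crosby, Jonsson, & Rovatsos, 2014; Shekhar & Brafman, 2018). The closest result is that of Furelos-Blanco and Jonsson (2019), whose compact compilation is sound and complete for the full language, including effects that depend on concurrent actions. It leaves the search to a classical planner. For a plan with $k$ actions of bounded size, the general bounds we know for these methods are $N^{O(k)}$, or are exponential in the number of atoms.

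Sharper bounds are known without interacting actions. Brafman and Domshlak (2013) bound the cost of coordination using the treewidth of the graph of possible interactions between agents. That graph is complete as soon as all agents compete for one resource. Bäckström, Jonsson, Ordyniak, and Szeider (2015) and Kronegger, Pfandler, and Pichler (2013) classify the parameterized complexity of classical planning under syntactic restrictions. The former obtain fixed-parameter tractability when each literal has a single producer, and W[1]-hardness in $k$ even with one precondition and one effect per action.

Two questions therefore remain:

1. Can a sound and complete planner for interacting actions keep the length of the plan out of the exponent of $N$?
2. Which of the constraints in a partial-order plan determine that exponent?

We show that the exponent need only depend on the *links* of one solution: the causal links between its actions, and the links that join an action to a required concurrent partner. Our planner, TPOMP, is sound, complete and terminating on all ground problems. If some plan has size $\ell$, makespan $T$ and a link graph of treewidth $w$, TPOMP halts in time

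$$(cT)^{\ell}\,N^{w+1}\,(\log N)^{c}.$$

It is told none of $\ell,T,w$, and the graph of possible interactions is unrestricted. For actions of bounded size, goals with $O(k)$ literals, and bounded makespan and width, this is $2^{O(k)}N^{O(1)}$ in place of $N^{O(k)}$. We also show that the exponent of $N$ drops to one, for any width, if agents may perform several actions at once and no action can forbid a class of actions to which it belongs.

The idea is to settle threats before choosing actions. The planner guesses a *timetable*, which says when each atom changes and when each class of actions may be used. Actions that obey the same timetable cannot threaten each other's causal links, and a small family of timetables contains one that fits any given small plan.

The tools are borrowed. Hashing followed by dynamic programming over a tree decomposition is the color-coding method of Alon, Yuster, and Zwick (1995). Papadimitriou and Yannakakis (1999) used it to keep inequalities from raising the width of a database query. Timetables are akin to the random separations of Cai, Chan, and Chan (2006). What is new, to our knowledge, is the reduction of threats and concurrency constraints to this form, and the resulting theorem.

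Section 2 defines problems and plans. Section 3 presents TPOMP and Section 4 illustrates it. Section 5 proves its guarantees, Section 6 gives conditional lower bounds, and Section 7 concludes.

## 2. Representing Actions, Links and Plans

### 2.1 Actions and Their Semantics

A problem has a finite set $F$ of atoms, an initial state $I$, a set $G$ of goal literals, and a finite set of ground actions, each belonging to one agent. It also lists *patterns*, which are sets of actions. A pattern stands for the instances of a schema in a concurrent action list.

A *condition* is a literal, or has the form $\sigma$ or $\neg\sigma$ for a pattern $\sigma$. An action $a$ has a set $\mathrm{pre}(a)$ of conditions and a list of *clauses* $C\triangleright E$. The antecedent $C$ is a set of conditions and $E$ is a nonempty set of literals. Unconditional effects have $C=\emptyset$.

**Definition** Let $s$ be a state, $J$ a set of actions, and $a\in J$. Literals are evaluated in $s$. The condition $\sigma$ holds for $a$ if $J\setminus\{a\}$ meets $\sigma$, and $\neg\sigma$ holds otherwise. A clause of $a$ is *triggered* if its antecedent holds. The joint action $J$ is *executable* in $s$ if the preconditions of its members hold and the literals of their triggered clauses are consistent. Executing $J$ makes those literals true and leaves other atoms unchanged. A *solution* is a sequence of joint actions, executable in turn from $I$, that ends in a state satisfying $G$.

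For each agent $i$ we include the pattern $\alpha_i$ of all its actions, and put $\neg\alpha_i$ in the precondition of each of them. This says that an agent performs at most one action at a time.

This is the language of Boutilier and Brafman after grounding and expansion of quantifiers, with concurrency conditions placed among the preconditions as in Kovacs (2012). A condition meant to range over all of $J$, including $a$, needs no separate treatment: it is a constant if $a\in\sigma$ and agrees with ours otherwise.

### 2.2 Sizes and Modes

Call a pattern *guarded* if it occurs negated in a precondition, or with either sign in an antecedent. The *size* $\|a\|$ of an action is one plus the number of conditions and literals in its description, plus the number of guarded patterns containing it. The length $N\ge2$ of a problem is the sum of $|F|$, $|G|$, the number of patterns, and the sizes of all actions and patterns.

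Action sizes are bounded by a constant for any fixed set of operators with no universally quantified preconditions or effects, provided that guarded schemata carry no inequality other than the distinctness of agents. In that case a ground action matches at most one ground instance of each such schema.

A *mode* of $a$ decides every clause $C\triangleright E$. It either triggers the clause and requires all of $C$, or blocks it and requires the negation of one member of $C$. Blocking is the confrontation of Penberthy and Weld (1992). The conditions of the mode are $\mathrm{pre}(a)$ together with these requirements. Its effects are the literals of the clauses it triggers.

An action has at most $2^{\|a\|}$ modes, each with at most $\|a\|$ conditions. If the conditions of a mode hold, the action has exactly the effects of that mode. If $\mathrm{pre}(a)$ holds, the conditions of some mode hold.

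### 2.3 Linked Plans and Their Width

A *step* $x$ consists of an action $a(x)$, a time $t(x)\in[T]=\{1,\dots,T\}$, and a mode with conditions $\mathrm{cond}(x)$ and effects $\mathrm{eff}(x)$. Its *needs* are the literals and unnegated patterns in $\mathrm{cond}(x)$. The goal is treated as an extra consumer at time $T+1$, with needs $G$. Needs of different consumers are regarded as distinct.

Relative to a sequence of states $s_0,\dots,s_T$, we use the following terms.

- A literal need $q$ of $x$ is *free* if $q$ holds in $s_0,\dots,s_{t(x)-1}$.
- A step $y$ *supplies* a literal need $q$ of $x$ if $q\in\mathrm{eff}(y)$, $t(y)<t(x)$, and $q$ holds in $s_{t(y)},\dots,s_{t(x)-1}$.
- A step $y$ *supplies* a need $\sigma$ of $x$ if $t(y)=t(x)$, $a(y)\in\sigma$ and $a(y)\ne a(x)$.

**Definition** Take a solution $J_1,\dots,J_T$ with no empty joint action, and the states it visits. Turn each $a\in J_t$ into a step by choosing a mode whose conditions hold. For each need choose a *supplier*: either a step that supplies it, or the initial state if the need is free. The result is a *linked plan* of *makespan* $T$. Its *size* is $|G|+\sum_x\|a(x)\|$. Its *link graph* has the steps as vertices and joins each step to those of its suppliers that are steps. Its *width* is the treewidth of this graph.

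Suppliers always exist, since a literal that holds but is not free was produced when it last became true. The initial state and the goal are not vertices of the link graph. No edge records a threat, a negated pattern, or the fact that two steps share an agent.

The planner outputs a *partial-order plan*: a set of steps, with their times forgotten, subject to constraints $<$, $\le$, $=$ and $\ne$. A *linearization* assigns positive integer times that satisfy the constraints, and so determines a sequence of joint actions.

## 3. Planning with Timetables

A *budget* is a triple $(\ell,T,w)$ of integers with $|G|\le\ell$, $1\le T\le\ell$ and $0\le w<\ell$. A linked plan is *within* the budget if its size, makespan and width are at most $\ell$, $T$ and $w$. We first describe the search for one budget.

**Definition** A *timetable* consists of states $\theta_0=I,\theta_1,\dots,\theta_T$, which need not be reachable, and a status *closed*, *open* or *reserved* for every pair $(\sigma,t)$ with $\sigma$ guarded and $t\in[T]$. It *admits* a step $x$ with action $a$ and time $t$ if:

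- **(A1)** the literals of $\mathrm{cond}(x)$ hold in $\theta_{t-1}$, and those of $\mathrm{eff}(x)$ hold in $\theta_t$;
- **(A2)** $(\sigma,t)$ is not closed for any guarded $\sigma$ containing $a$;
- **(A3)** for each $\neg\sigma\in\mathrm{cond}(x)$, the pair $(\sigma,t)$ is closed if $a\notin\sigma$ and reserved if $a\in\sigma$.

The step *claims* every reserved pair $(\sigma,t)$ with $a\in\sigma$.

Once a timetable is fixed, "free" and "supplies" refer to its states. A set $S$ of admitted steps is *self-sufficient* if two requirements are met. First, no two members share a claim, or share both their action and their time. Second, every need of a member or of the goal is free or is supplied by a member.

The timetables we try come from hashing. Call the atoms and guarded patterns *names*. We use the following result of Naor, Schulman, and Srinivasan (1995). For a set of at most $N$ names, one can construct a family $\mathcal H$ of $e^{\ell}\ell^{O(\log\ell)}\log N$ maps into $[\ell]$ such that every set of at most $\ell$ names is mapped injectively by some member. The construction is deterministic and takes time $e^{\ell}\ell^{O(\log\ell)}N\log N$.

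A *marking* $M$ is a set of at most $\ell$ *cells* from $[\ell]\times[T]$, each labeled open or reserved. For $h\in\mathcal H$, the timetable $\Theta(h,M)$ is defined as follows.

- An atom $p$ changes value between $\theta_{t-1}$ and $\theta_t$ exactly when $(h(p),t)\in M$.
- The pair $(\sigma,t)$ has the label of the cell $(h(\sigma),t)$ if that cell is in $M$, and is closed otherwise.

The *footprint* $\mathrm{fp}(x)\subseteq M$ of an admitted step is the set of cells $(h(\sigma),t)$ of its claims. By (A3), it contains the *agent cell* $(h(\alpha_i),t(x))$, where $i$ is the acting agent. We write $\mathrm{fp}(S)$ for the union of the footprints in a set $S$.

**Definition** A *fragment* is a triple $(S,B,R)$ in which:

- $S$ is a set of admitted steps with pairwise disjoint footprints;
- $B\subseteq S$ has at most $w+1$ members, and $|G|+\sum_{x\in B}\|a(x)\|\le\ell$;
- $R$ is a set of needs of members of $B$ and of the goal;
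- every need of a member of $S$ or of the goal is in $R$, is free, or is supplied by a member of $S$.

Its *signature* is $(B,\,R,\,\mathrm{fp}(S\setminus B),\,|S|)$.

The set $R$ plays the role of an agenda, and $B$ holds the steps that can still receive new links. Figure 1 gives the search.

> **SEARCH$(\ell,T,w)$**
>
> **Timetable Selection:** For every $h\in\mathcal H$ and every marking $M$, perform the next two stages with $\Theta(h,M)$.
>
> **Admission:** List the admitted steps whose actions have size at most $\ell$.
>
> **Assembly:** Apply the following rules until no new signature appears, storing one fragment per signature.
>
> - *Start.* Form $(\emptyset,\emptyset,R)$, where $R$ contains the goal needs that are not free.
> - *Add.* Given $(S,B,R)$ and a listed step $x$ with $\mathrm{fp}(x)\cap\mathrm{fp}(S)=\emptyset$, form $(S\cup\{x\},B\cup\{x\},R')$, provided $B\cup\{x\}$ obeys the two bounds on $B$. Here $R'$ contains those needs in $R$, and those needs of $x$, that are neither free nor supplied by a member of $B\cup\{x\}$.
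> - *Retire.* Given $(S,B,R)$ and $x\in B$ with no need in $R$, form $(S,B\setminus\{x\},R)$.
> - *Merge.* Given $(S_1,B,R_1)$ and $(S_2,B,R_2)$ with $\mathrm{fp}(S_1\setminus B)\cap\mathrm{fp}(S_2\setminus B)=\emptyset$, form $(S_1\cup S_2,B,R_1\cap R_2)$.
>
> **Termination:** Among the fragments $(S,\emptyset,\emptyset)$ found for all timetables, take one with $|S|$ least and return $P(S)$. Fail if there is none.

*Figure 1: The search for one budget.*

The plan $P(S)$ is extracted from a self-sufficient set by the usual order generalization (Kambhampati & Kedar, 1994), extended to concurrency. Choose a supplier for each need, taking the initial state, at time $0$, for free needs. Then impose these constraints.

- **(O1)** If step $y$ is the supplier of a need of step $x$, then $y<x$ for a literal and $y=x$ for a pattern.
- **(O2)** Let $y$ be the supplier of a literal need $q$ of a step or the goal $x$, and let $z\in S$ have $\neg q\in\mathrm{eff}(z)$. Then $z<y$ if $t(z)<t(y)$, and $x\le z$ otherwise.
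- **(O3)** For distinct $y,z\in S$, we have $y\ne z$ if they have the same action, if their effects contradict each other, or if $\neg\sigma\in\mathrm{cond}(y)$ for some $\sigma$ containing $a(z)$.

Finally, TPOMP returns the empty plan if $I$ satisfies $G$. Otherwise it runs SEARCH on all budgets in nondecreasing order of the *weight* $(c_0T)^{\ell}N^{w+1}$, where $c_0\ge2$ is the constant of Lemma 4 below. It returns the first plan found. It reports that there is no solution if SEARCH fails on the budget $(\Lambda,\Lambda,\Lambda-1)$, where $\Lambda=N2^{|F|}$.

## 4. An Example of the TPOMP Algorithm

We adapt the table-moving domain of Boutilier and Brafman. A large team must load $r$ tables onto trolleys, drawn from a large stock. Below, $X$ is a table, $Y$ a trolley, $d$ a side of a table and $\bar d$ the opposite side. Brackets denote patterns.

| Action of agent $i$ | Precondition, besides $\neg\alpha_i$ | Effects |
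|---|---|---|
| $\mathit{Grip}(i,X,d)$ | $\mathit{Empty}(i)$, $\mathit{Vacant}(X,d)$, $\neg[\mathit{Grip}(\cdot,X,d)]$ | $\neg\mathit{Empty}(i)$, $\neg\mathit{Vacant}(X,d)$, $\mathit{Holds}(i,X,d)$ |
| $\mathit{Load}(i,X,d,Y)$ | $\mathit{Holds}(i,X,d)$, $\mathit{Clear}(Y)$, $[\mathit{Load}(\cdot,X,\bar d,Y)]$, $\neg[\mathit{Load}(\cdot,\cdot,d,Y)]$ | $\neg\mathit{Clear}(Y)$, $\mathit{Loaded}(X)$ |

The problem lists which instances are available. Initially exactly the $\mathit{Empty}$, $\mathit{Vacant}$ and $\mathit{Clear}$ atoms hold. The goal is to load every table.

In any solution, each agent grips at most once and each trolley receives at most one table. So a solvable problem has a solution in which $2r$ agents grip at time 1 and load at time 2. Its link graph consists of $r$ disjoint paths

$$\mathit{Grip}\;-\;\mathit{Load}\;-\;\mathit{Load}\;-\;\mathit{Grip}.$$

The competition for agents and trolleys adds no edges. A suitable timetable makes $\mathit{Empty}(i)$ false from time 1 onward for each agent that is used. It may admit many grips by that agent at time 1, but they share an agent cell, so at most one enters a fragment. Assembly builds the paths one at a time. Once a path is retired, the signature retains only its footprint, its length and the goal it achieved.

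Here $\ell=O(r)$, $T=2$ and $w=1$. TPOMP therefore solves every solvable instance in time $2^{O(r)}N^2(\log N)^c$, although there may be $N^{\Omega(r)}$ candidates for a single joint action. Some superpolynomial dependence on $r$ is to be expected: restricting the available triples of table, left-hand agent and trolley encodes three-dimensional matching.

## 5. Soundness, Completeness and Running Time of the TPOMP Algorithm

**Theorem 1** *There is an absolute constant $c$ such that the following hold for every ground problem.*

1. *Every plan returned by SEARCH or TPOMP has a linearization, and all its linearizations are solutions.*
2. *TPOMP halts, and returns a plan if and only if a solution exists.*
3. *If some linked plan has size $\ell$, makespan $T$ and width $w$, then TPOMP halts in time $(cT)^{\ell}N^{w+1}(\log N)^c$.*
4. *SEARCH$(\ell,T,w)$ runs within the same bound. If a linked plan within this budget exists, it returns a plan that has a linearization of length at most $T$ and has no more steps than any such linked plan.*

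We prove soundness first. Completeness then rests on two facts: some timetable fits a given plan, and assembly succeeds on that timetable. Last, we count the work.

### 5.1 Soundness

**Lemma 1** *If $S$ is self-sufficient, the times $t(\cdot)$ form a linearization of $P(S)$, and every linearization of $P(S)$ is a solution.*

*Proof.* The times satisfy (O1) by the definition of supply.

In (O2), the literal $q$ holds in $\theta_{t(y)},\dots,\theta_{t(x)-1}$, while $\neg q$ holds in $\theta_{t(z)}$ by (A1). Hence $t(z)<t(y)$ or $t(z)\ge t(x)$, as required. In particular, (O2) never orders a step before the initial state or after the goal.

For (O3), suppose that distinct $y,z\in S$ have the same time $t$. Their actions differ by self-sufficiency, and their effects all hold in $\theta_t$. Suppose $\neg\sigma\in\mathrm{cond}(y)$ and $a(z)\in\sigma$. By (A2) for $z$, the pair $(\sigma,t)$ is not closed. By (A3) for $y$, it is then reserved and $a(y)\in\sigma$. Both steps claim it, a contradiction.

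Now let $\tau$ be any linearization. We show by induction on $u$ that the conditions of all steps placed at time $u$ hold and that these steps form an executable joint action. Let $\tau(x)=u$.

Consider a literal need $q$ of $x$, with supplier $y$. It holds just after $y$, by (O1) and induction, or initially if $y$ is the initial state. Earlier steps have exactly the effects of their modes. By (O2), any step with effect $\neg q$ comes strictly before $y$ or no earlier than $x$. So $q$ still holds when $x$ is executed.

Unnegated patterns hold by (O1), and negated patterns by (O3). Thus each step at time $u$ has exactly the effects of its mode. These are consistent within a step by (A1), and between steps by (O3). This completes the induction. The argument for literal needs also shows that the goal holds at the end. ∎

Each assembly rule produces a fragment. Add and Merge test that footprints remain disjoint. Add omits a need from the agenda only if it is free or supplied. Merge omits a need only if one of its two inputs already meets it. Retire applies only to a step with no need on the agenda.

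In a fragment $(S,\emptyset,\emptyset)$ the set $S$ is self-sufficient, because steps that share a claim, or an action and a time, have intersecting footprints. Lemma 1 therefore gives part 1 of the theorem.

### 5.2 Completeness

**Lemma 2** *Consider a linked plan of size at most $\ell$ and makespan at most $T$. There are $h\in\mathcal H$ and a marking $M$ such that $\Theta(h,M)$ admits all its steps, with pairwise disjoint footprints. Under this timetable, every need assigned to the initial state is free, and every other need is supplied by its chosen supplier.*

*Proof.* Pad the plan with empty joint actions to length $T$, and let $s_0,\dots,s_T$ be its states. Call a name *relevant* if it occurs in $G$ or in the description of an action of the plan, or if it is a guarded pattern containing such an action. There are at most $\ell$ relevant names. Choose $h\in\mathcal H$ injective on them.

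Put $(h(p),t)$ in $M$, labeled open, whenever atom $p$ changes between $s_{t-1}$ and $s_t$. Put $(h(\sigma),t)$ in $M$ whenever a guarded $\sigma$ meets $J_t$. Label this cell reserved if some step at time $t$ has its action in $\sigma$ and has the condition $\neg\sigma$. Otherwise label it open.

All names used here are relevant, so no cell gets two labels. Each cell can be charged to an effect of a step, or to the membership of a step's action in a guarded pattern. Hence $|M|\le\ell$.

By injectivity, $\theta_t$ and $s_t$ agree on every relevant atom. This gives (A1) and the assertions about needs. Condition (A2) holds by construction.

For (A3), let $\neg\sigma\in\mathrm{cond}(x)$ and $t=t(x)$. No action of $J_t$ other than $a(x)$ lies in $\sigma$. If $a(x)\notin\sigma$, injectivity shows that $(h(\sigma),t)$ is unmarked, so $(\sigma,t)$ is closed. If $a(x)\in\sigma$, the cell was labeled reserved.

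Finally, a step of the plan claims only pairs $(\sigma,t)$ with $\sigma$ relevant. Such a pair is reserved only if a single action of $J_t$ lies in $\sigma$. So distinct steps claim distinct pairs, and injectivity makes their footprints disjoint. ∎

**Lemma 3** *If a linked plan with $k$ steps is within the budget, then assembly on the timetable of Lemma 2 finds a fragment $(S,\emptyset,\emptyset)$ with $|S|=k$.*

*Proof.* Whether a rule applies, and the signature it produces, depend only on the signatures of its inputs and, for Add and Retire, on $x$. For Merge, note that footprints are nonempty, so $|S_1\cup S_2|=|S_1|+|S_2|-|B|$. Storing one fragment per signature therefore loses no signature.

The link graph has a *nice* tree decomposition with bags of at most $w+1$ steps (Cygan et al., 2015, Chapter 7). Its root and leaves have empty bags. Every internal node introduces one vertex, forgets one vertex, or joins two children that have the same bag as itself. For a node $v$, let $B_v$ be its bag and let $S_v$ be the union of the bags in its subtree.

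We claim that assembly finds a signature

$$(B_v,\;R,\;\mathrm{fp}(S_v\setminus B_v),\;|S_v|)$$

in which the chosen supplier of every need in $R$ is a step outside $S_v$. We argue upward from the leaves. The bounds on $B$ hold for every bag, because the plan is within the budget.

*Leaf.* Use Start. By Lemma 2, a goal need that is not free has a step as its chosen supplier.

*Node $v$ introduces $x$ above its child $u$.* Here $x\notin S_u$, so Lemma 2 allows Add. Needs on the old agenda whose chosen supplier is $x$ are removed. Every neighbor of $x$ in $S_u$ lies in $B_u$, by the definition of a tree decomposition. So a need of $x$ whose chosen supplier is in $S_v$, or is the initial state, does not enter the new agenda.

*Node $v$ forgets $x$.* All neighbors of $x$ lie in $S_v$, which equals the child's set. By induction, no need of $x$ is on the agenda. Use Retire.

*Node $v$ joins $u$ and $u'$.* The sets $S_u\setminus B_v$ and $S_{u'}\setminus B_v$ are disjoint, so their footprints are disjoint. Use Merge. A need on both agendas has its chosen supplier outside $S_u\cup S_{u'}=S_v$.

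At the root, $S_v$ contains all $k$ steps and $B_v$ is empty. Hence $R$ is empty. ∎

### 5.3 Running Time

**Lemma 4** *There is an integer $c_0\ge2$ such that SEARCH$(\ell,T,w)$ takes time $O\big((c_0T)^{\ell}N^{w+1}(\log N)^{c_0}\big)$.*

*Proof.* There are at most $2^{\ell}\sum_{j\le\ell}\binom{\ell T}{j}\le(2eT)^{\ell}$ markings. Hence there are $2^{O(\ell)}T^{\ell}\log N$ timetables. For each of them, admission examines at most $T2^{\ell}N$ steps.

We next count signatures with $|B|\le j$. The members of $B$ have distinct agent cells, and these cells determine their times. So $B$ is specified by a subset of $M$, an action for each cell of that subset, and the modes of these actions. The total size of the actions is at most $\ell$, which gives at most $2^{\ell}\cdot N^j\cdot2^{\ell}$ possibilities. Given $B$, there are at most $2^{\ell}$ choices for $R$ and $2^{\ell}$ for $\mathrm{fp}(S\setminus B)$. Also $|S|\le|M|\le\ell$. The count is therefore at most $(\ell+1)16^{\ell}N^j$.

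Process each signature once, when it first appears. Add is tried only when $|B|\le w$, with at most $T2^{\ell}N$ steps. Retire is tried at most $\ell$ times. Merge is tried with at most $(\ell+1)4^{\ell}$ signatures having the same $B$. This makes $2^{O(\ell)}N^{w+1}$ attempts per timetable. With balanced search trees, each takes time polynomial in $\ell$ and $\log N$. Constructing $\mathcal H$ and $P(S)$ also fits within the bound. ∎

*Proof of Theorem 1.* Part 1 was proved above, and part 4 follows from Lemmas 1–4.

For part 2, a shortest solution repeats no state, so it has fewer than $2^{|F|}$ joint actions, none empty. Its size is at most $\Lambda$. Thus SEARCH$(\Lambda,\Lambda,\Lambda-1)$ succeeds on every solvable problem. Only finitely many budgets precede this one.

For part 3, let $\beta=(c_0T)^{\ell}N^{w+1}$. SEARCH succeeds on $(\ell,T,w)$, so TPOMP tries only budgets of weight at most $\beta$. All three entries of such a budget are at most $\log_2\beta$. There are therefore at most $(\log_2\beta)^3$ of them, and they can be generated in order by repeatedly doubling a bound on the weight. By Lemma 4 the total time is $\beta(\log\beta)^{O(1)}$. Since $\log\beta\le\ell\log(c_0\ell N)$, this has the stated form. ∎

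Sometimes the operators themselves bound the width.

**Corollary** *Suppose that every mode has at most one need and every action has size at most $p$. Then the existence of a solution with at most $k$ individual actions can be decided in time $(ck)^{|G|+pk}N^3(\log N)^c$.*

*Proof.* Each step has at most one supplier, so each component of a link graph has at most one cycle. Its treewidth is at most two. Apply part 4 with the budget $(|G|+pk,k,2)$ and count the steps returned. ∎

The W[1]-hardness result of Bäckström et al. (2015) for one precondition is consistent with this, because their reduction uses long goals.

### 5.4 Problems without Exclusive Actions

Call $a$ *exclusive* if one of its modes has a condition $\neg\sigma$ with $a\in\sigma$. The conditions $\neg\alpha_i$ make every action exclusive. In this subsection we drop them, so that an agent may perform several actions at once.

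**Theorem 2** *Suppose that no action is exclusive. Given $\ell$ and $T\le\ell$, if there is a linked plan of size at most $\ell$ and makespan at most $T$, of any width, then a solution with at most $T$ joint actions can be found in time $(cT)^{\ell}N(\log N)^c$.*

*Proof.* The proofs of Lemmas 1 and 2 do not use the patterns $\alpha_i$. The marking built in Lemma 2 now has no reserved cell, so we try only such markings. There are then no claims.

For each timetable, begin with all admitted steps whose actions have size at most $\ell$. Repeatedly delete a step that has a need which is neither free nor supplied by a remaining step. Accept if every goal need is free or supplied at the end. On the timetable of Lemma 2, no step of the linked plan is deleted, since the first to go would still have all its suppliers. So some timetable is accepted.

Two surviving steps with the same action $a$ and time $t$ have the same effects. Otherwise one triggers a clause that the other blocks, and they have opposite conditions. Opposite literals contradict (A1). If the conditions are $\sigma$ and $\neg\sigma$, then $a\notin\sigma$, so $(\sigma,t)$ is closed by (A3). By (A2) the need $\sigma$ has no supplier, again a contradiction. We may thus keep one survivor for each action and time without losing any supplier. The resulting set is self-sufficient, and Lemma 1 shows that it is a solution at the given times.

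To implement deletion, maintain the number of remaining suppliers for each literal and time. For each pattern and time, maintain the set of its actions that still have a step at that time. A need can lose its last supplier only when a count reaches zero, or when such a set shrinks to at most one element. Rescan the affected needs at those moments. Each need is scanned a bounded number of times, and the work per timetable is $2^{O(\ell)}N(\log N)^{O(1)}$. ∎

## 6. Limits on Further Improvement

We return to one action per agent at a time. Refutations of the Exponential Time Hypothesis have recently been announced (see MIT Hardness Group et al., 2026), so we do not assume it. We use the older *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990): for no $\varepsilon>0$ can CNF formulas of length $L$ be tested for satisfiability in deterministic time $O(2^{L^{1-\varepsilon}})$.

We also give a reduction from $k\times k$ Clique (Lokshtanov, Marx, & Saurabh, 2018). This problem asks whether a graph on $[k]\times[k]$ has a clique with one vertex in each row. We know of no $2^{o(k\log k)}$ algorithm for it; see the discussion by Molter (2026).

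A *budgeted planner* is a deterministic algorithm that receives a problem and a budget, and outputs some solution whenever a linked plan within the budget exists.

**Theorem 3** *Let $d\ge1$ and $0<\varepsilon<1$ be constants.*

1. *A budgeted planner for $T=2$ with running time $f(\ell)N^d$, for computable $f$, implies $\mathrm{FPT}=\mathrm{W}[1]$.*
2. *A budgeted planner for $T=2$ and $w\ge2$ with running time $O(2^{\ell^d}N^{w^{1-\varepsilon}})$ refutes SH.*
3. *A budgeted planner for $T=3$ and $w=1$ with running time $O(2^{\ell^{1-\varepsilon}}N^d)$ refutes SH.*
4. *Suppose that for every $\delta>0$ there is a budgeted planner for $w=1$ with running time $2^{O(\ell)}T^{\delta\ell}N^d$. Then for every $\eta>0$, $k\times k$ Clique is solvable in time $O(k^{\eta k})$.*

*Proof.* Each problem constructed below either has a linked plan within the stated budget or has no solution. We can thus decide it by running the planner for its allotted time and checking the output. We also use the standard conversion of a CNF formula of length $L$ to a 3-CNF formula with $m=O(L)$ clauses.

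*Parts 1 and 2.* We use a standard selection-and-verification construction (compare Bringmann & Slusallek, 2021). Take $K\ge3$ variables, each with at most $D$ values, and a list of compatible values for each pair of variables. Initially only the atoms $\mathit{Ready}(i)$ hold. There are two kinds of action.

- For each value $u$, agent $i$ has an action that requires and deletes $\mathit{Ready}(i)$ and adds $\mathit{Val}(i,u)$.
- For $i<j$ and each compatible pair $(u,u')$, agent $(i,j)$ has an action that requires $\mathit{Val}(i,u)$ and $\mathit{Val}(j,u')$ and adds $\mathit{Done}(i,j)$.

The goal consists of all the $\mathit{Done}$ atoms. Agent $i$ can act only once, so a solution exists exactly when a compatible assignment does. In that case there is a linked plan with $T=2$ and $\ell=O(K^2)$. Its link graph is a subdivision of the complete graph on $K$ vertices, so $w\le K-1$. Also $N=O(K^2D^2)$.

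Taking compatibility to be adjacency in a graph encodes $K$-Clique, which proves part 1.

For part 2, put $\gamma=1/(4d)$ and split the $m$ clauses evenly into $K=\lceil m^{\gamma}\rceil$ groups. The values of variable $i$ are the satisfying assignments of group $i$, and two values are compatible if they agree on shared variables. Then $\ell^d=O(m^{1/2})$ and $\log N=O(m^{1-\gamma})$. The total time is $2^{O(m^{1-\gamma\varepsilon})}$, which refutes SH.

*Parts 3 and 4.* Take variables with values in $[D]$, and constraints given by lists of allowed tuples over nonempty sets of variables. Let $b$ be the total number of occurrences of variables in constraints. Initially only the atoms $\mathit{Ready}(i)$, $\mathit{Unset}(v)$ and $\mathit{Pending}(u)$ hold, for constraints $i$, variables $v$ and values $u$. There are three kinds of action.

- For each tuple $\rho$ of constraint $i$, agent $i$ has an action that requires and deletes $\mathit{Ready}(i)$ and adds $\mathit{Chosen}(i,\rho)$.
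- For each variable $v$ of $i$ and each tuple $\rho$ of $i$, agent $(i,v)$ has a *report*. It requires $\mathit{Chosen}(i,\rho)$, requires and deletes both $\mathit{Unset}(v)$ and $\mathit{Pending}(\rho(v))$, and adds $\mathit{Done}(i,v)$.
- For each value $u$, a single clock agent has an action $\mathit{Tick}(u)$. It requires and deletes $\mathit{Pending}(u)$ and adds $\mathit{Ticked}(u)$.

The goal consists of all the $\mathit{Done}$ and $\mathit{Ticked}$ atoms.

Given a satisfying assignment, choose the corresponding tuples at time 1. At time $u+1$, execute $\mathit{Tick}(u)$ and the reports for all variables with value $u$. The only links between steps join reports to their choices. So this plan has $w\le1$, $T=D+1$ and $\ell=O(b+D)$.

Conversely, in any solution each constraint chooses exactly one tuple. Two actions that both require and delete an atom that is never restored must be simultaneous. This is the mutual clobbering noted by Boutilier and Brafman (2001, Section 5). If constraints $i$ and $j$ give $v$ the values $u$ and $u'$, then $\mathit{Tick}(u)$, the two reports and $\mathit{Tick}(u')$ are all simultaneous. The clock performs one action at a time, so $u=u'$. The chosen tuples therefore define a satisfying assignment.

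For part 3, use the clauses of a 3-CNF formula as constraints. Then $T=3$, and both $\ell$ and $N$ are $O(m)$.

For part 4, let the variables be the $k$ rows and let $D=k$. Split the rows evenly into a constant number $K\ge2$ of groups. For each pair of groups, create a constraint listing the choices for their rows that form a clique. Then $T=k+1$, $\ell\le CKk$ for an absolute constant $C$, and $N\le k^{(2/K+o(1))k}$. The total time is at most

$$k^{(\delta CK+2d/K+o(1))k}.$$

Choose $K$ with $2d/K<\eta/3$, and then $\delta$ with $\delta CK<\eta/3$. ∎

## 7. Concluding Remarks

Soundness and completeness for interacting actions can be combined with termination and a running-time guarantee. Threats, nonconcurrency and competition for agents cost a factor that depends only on the size and makespan of a plan. The exponent of the problem length depends only on the width of that plan's links.

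The guarantee has limits. It is stated for ground problems, and expanded quantifiers count toward the size of an action. It is exponential in $\ell$, so it is most useful when a compact plan must be selected from many agents and objects. For long plans it is incomparable with the bounds of Brafman and Domshlak (2013) and with width-based search (Lipovetzky & Geffner, 2012), which give polynomial time under other restrictions. Theorem 3 does not show that the exponent $w+1$ is exactly optimal. We have not implemented the algorithm.

A natural next question is whether $\ell$ can be replaced by a local measure of size when the domain itself decomposes. This would combine the guarantee proved here with those of factored planning.
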